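# The Limits of Monotone Information Provision for Strategic Hybrid Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a planner who publicly signals about an infectious risk in order to keep in-person work below a capacity limit. For a fixed limit, Shah, Amin and Jaillet showed that a monotone partitional mechanism, which announces an interval containing the risk, is optimal. We ask how much of this survives when the limit tightens as the risk grows, in the worst case over bounded atomless priors. Let $V^*$ be the optimal probability of compliance and $V_{\rm mon}$ the optimum over monotone partitions. For limits with $n$ levels, $V_{\rm mon}$ can be zero while $V^*$ is arbitrarily close to $1-(1-1/n)^{n-1}$, and this number cannot be increased. For arbitrary tightening limits we prove
$$V^*\le 1-\frac1e+\frac{\sqrt2}{e}\sqrt{V_{\rm mon}}+O\big(V_{\rm mon}^{3/5}\big),$$
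and we construct examples showing that both $1-1/e$ and $\sqrt2/e$ are optimal. Thus monotone partitions guarantee nothing until the optimum exceeds $1-1/e$. When it exceeds this threshold by a small $\delta$, their exact guarantee is $(e^2/2+o(1))\delta^2$.

## 1 Introduction

### 1.1 Motivation

Public health advisories usually report which of several ordered bands contains the current risk. Shah, Amin and Jaillet [1] justify this practice in a model where workers choose between remote and in-person work. If the planner wants attendance to respect a fixed capacity limit, two bands are optimal among all public signalling mechanisms.

They also introduce a *stateful* objective, in which the limit tightens as the risk increases. For finitely many risk values they solve it by a linear program, whose solution need not consist of bands. One might hope to strengthen their results by showing that sufficiently many well-chosen bands remain approximately optimal. We show that this fails, and we locate the point at which a guarantee first appears. All our results concern public signals and bounded atomless priors.

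In Section 3 we consider limits with at most $n$ levels. Theorem 3.1 identifies the threshold $\tau_n=1-(1-1/n)^{n-1}$. Below it, there are instances in which every system of bands violates the limit almost surely. Above it, two bands achieve compliance at least $(V^*-\tau_n)/n$. The case $n=1$ recovers the optimality of two bands for a fixed limit. The main tool is Proposition 1, which includes the following sharp inequality: under any signal, the posterior mean reaches the prior mean of the states above the true state with probability at most $1-1/e$.

In Section 4 we allow arbitrarily many levels. The threshold becomes $1-1/e$, and the guarantee just above it is quadratic rather than linear. Theorem 4.1 gives its exact leading constant. Section 5 gives a simple example with a uniform prior. Proofs are in the appendix.

### 1.2 Related Literature

The closest work is [1] and its sequel [2]. The sequel observes that optimal mechanisms for state-dependent preferences need not be monotone partitional. For Lipschitz utilities it approximates the optimum with randomized mechanisms. We quantify what is lost by insisting on monotone partitions.

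For objectives that depend only on the posterior mean, [3] characterizes when monotone partitions are optimal, and [4] finds the best ones in leading cases where they are not. For these objectives, Chen, Lin, Tang and Tucker-Foltz [5] prove that monotone partitions retain half of the optimum with the same number of signals, and that this is tight. For a uniform prior and at least three signals the tight fraction is $2/3$ [5, 6]. No positive fraction is possible for the stateful objective of [1], so our guarantees take a different form.

Monotone signals with state-dependent payoffs are studied in [7]. Our examples pool very high states with low ones and skip the states in between. The value of such pooling is known from Goldstein and Leitner's work on stress tests [8] and from [9]. To our knowledge, the thresholds and the quadratic law below are new.

The analogue of Proposition 1 for a fixed threshold is classical; see [10]. In our inequality the threshold moves with the true state. We also use F. Riesz's rising-sun argument and his one-sided maximal inequality [11]. The dyadic step in Lemma 4.3 is in the spirit of Borel's growth lemma.

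## 2 Model and Problem Formulation

### 2.1 Agent Behavior and Capacity Limits

We use the model of [1]. A unit mass of workers is divided into groups. Remote work yields utility zero. In-person work yields $v_j-\theta c_1(y)-c_2(y)$ to a member of group $j$, where $y$ is the total remote mass. The risk $\theta\in[0,M]$ has an atomless prior $F$.

By [1, Proposition 1 and Lemma 3.1], the equilibrium remote mass is a continuous nondecreasing function of the public posterior mean $X$. The outcome *complies* if $y\ge b(\theta)$, where $b$ is nondecreasing. Compliance is therefore equivalent to $X\ge\gamma(\theta)$ for a bounded nondecreasing function $\gamma$. We set $\gamma=M+1$ where the limit is unattainable.

Conversely, every bounded nondecreasing $\gamma\ge0$ arises in this way. Take one group with $v_1=1$ and $c_1(y)=c_2(y)=1-y$. The remote mass is then $X/(1+X)$, and we put $b=\gamma/(1+\gamma)$.

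### 2.2 Signalling and Planner Objective

We index states by their rank $U=1-F(\theta)$, which is uniform on $(0,1)$. Small ranks correspond to high risks. Write $\theta=Q(U)$, and from now on regard $\gamma$ as a function of the rank.

An *instance* is a pair $(Q,\gamma)$ of bounded functions, with $Q$ strictly decreasing and right-continuous and $\gamma$ nonincreasing. We put $Q(1)=Q(1-)$. Adding a constant to both functions changes nothing, so every instance arises in the model above. Define
$$\bar Q(s,t)=\frac1{t-s}\int_s^tQ(u)\,du,\qquad H(t)=\bar Q(0,t).$$

A mechanism is any random signal $S$ about $U$. It induces $X=\mathbb E[\theta\mid S]$ and has value $\mathbb P\{X\ge\gamma(U)\}$. It is *monotone partitional* if it announces the cell containing $U$ in a finite partition into intervals. The cell $[s,t]$ then induces the mean $\bar Q(s,t)$.

Let $V^*$, $V_{\rm mon}$ and $V_{\rm cut}$ be the suprema of the value over all mechanisms, over monotone partitional mechanisms, and over those with at most two cells. The guarantee of monotone partitions is
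$$\varphi(v)=\inf\{V_{\rm mon}:\ \text{instances with }V^*\ge v\}.$$

The next lemma lets us use flat pieces of $Q$ in constructions. We write $|\cdot|$ for Lebesgue measure.

**Lemma 2.1.** *Let $Q$ and $\gamma$ be bounded and nonincreasing, with $Q$ right-continuous, and let $\omega$ be a finite atomless measure on $[0,1]$. Suppose that*

1. *$|\{r\in(s,t):\gamma(r)<\bar Q(s,t)\}|\le\omega([s,t])$ for all $s<t$;*
2. *some signal satisfies $\mathbb P\{\mathbb E[Q(U)\mid S]>\gamma(U)\}>v$.*

*Then for small $\epsilon>0$ the instance $(Q(u)-\epsilon u,\gamma)$ has $V_{\rm mon}\le\omega([0,1])$ and $V^*>v$.*

## 3 Tiered Capacity Limits

### 3.1 A Bound on Posterior Means

An interval containing rank $r$ has mean at most $H(r)$. Hence $\gamma=H$ is the borderline requirement that defeats all monotone partitions. We first bound how often a general mechanism can meet it. Put $\tau_n=1-(1-1/n)^{n-1}$, with $\tau_1=0$.

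**Proposition 1.** *For every instance and every mechanism:*

*(a) $\mathbb P\{U\le q,\ X<H(U)\}\ge q/e$ for all $q\in[0,1]$. In particular, $\mathbb P\{X\ge H(U)\}\le1-1/e$.*

*(b) If $J_1,\dots,J_{n-1}\subset(0,1)$ are disjoint, possibly empty, intervals with left endpoints $s_i>0$, then*
$$\mathbb P\{U\in J_i\text{ and }X\ge H(s_i)\text{ for some }i\}\le\tau_n.$$

To see where the constant comes from, put a tiny mass $a$ at risk $1/a$ and the rest at risk zero, so that $H(r)=1/r$ for $r\ge a$. Lifting the ranks in $dr$ to the mean $1/r$ uses about a fraction $dr/r$ of the high states. There are just enough of them to serve the ranks in $[1/e,1]$.

### 3.2 The Exact Threshold

An instance has *$n$ levels* if $\gamma$ takes at most $n$ values. This holds whenever the capacity limit takes at most $n$ values.

**Theorem 3.1.** *(a) Every instance with $n$ levels satisfies $V^*\le\tau_n+nV_{\rm cut}$.*

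*(b) For every $n\ge2$ and $v<\tau_n$, some instance with $n$ levels has $V_{\rm mon}=0$ and $V^*>v$.*

A second level already raises the threshold from $0$ to $1/2$. As $n$ grows, $\tau_n\to1-1/e$, but the guarantee $(V^*-\tau_n)/n$ tends to zero. General limits need a different argument.

## 4 General Capacity Limits

### 4.1 Instances Where Monotone Partitions Perform Poorly

Fix an instance and a number $w>0$ with $w\ge V_{\rm mon}$. Constants in $O(\cdot)$ are absolute. For a given mechanism, put
$$N(t)=\mathbb P\{U\le t,\ X<\gamma(U)\},\qquad N_H(t)=\mathbb P\{U\le t,\ X<H(U)\}.$$
The analysis depends on the growth of the positive, nondecreasing, right-continuous function
$$k(t)=t\big(H(t)-Q(t)\big)=\int_0^t\big(Q(u)-Q(t)\big)\,du .$$
Fast growth of $k$ means a steep drop in the risk. Such a drop away from the extreme ranks creates slack in Proposition 1.

**Lemma 4.1.** *If $0<p<t<q\le1$ and $k(t)\ge3k(p)/(q-t)$, then every mechanism has $N_H(q)\ge q/e+p(q-t)/100$.*

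Call a triple $0\le s\le r<t\le1$ *good* if $\bar Q(s,t)\ge\gamma(r)$. Announcing $[s,t]$ then makes all ranks in $(r,t)$ comply, so $t-r\le w$. Using many cells at once gives more.

**Lemma 4.2.** *For $z\ge1$, the intervals $[r,t]$ of all good triples with $t-s\le z(t-r)$ cover a set of measure at most $w(1+\sqrt z)^2$.*

Where $k$ grows moderately, meeting $\gamma$ is almost as hard as meeting $H$.

**Lemma 4.3.** *Let $8w\le p\le q\le1$. For every mechanism there is a second mechanism whose function $N_H'$ satisfies*
$$N(q)\ge N_H'(q)-O\Big(w^{1/3}p^{2/3}+\frac wp+w\ln\frac{k(q)}{k(p)}\Big).$$

The square-root term comes from the lowest risks, beyond a very steep drop.

**Lemma 4.4.** *Let $w$ be below a sufficiently small absolute constant, and put $\eta=w^{3/10}$ and $\zeta=w^{3/5}$. Suppose $1-\eta\le q<1-\zeta$ and $k(q+\zeta)\ge w^{-2}k(q)$. Then every mechanism with $N(1)\le1/e$ satisfies*
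$$N(1)-N(q)\ge\frac{1-q}{e}-\frac{\sqrt{2w}}e-O(w^{3/5}).$$

### 4.2 The Optimal Guarantee Near the Threshold

**Theorem 4.1.** *(a) There is an absolute constant $C$ such that every instance satisfies*
$$V^*\le1-\frac1e+\frac{\sqrt2}e\sqrt{V_{\rm mon}}+C\,V_{\rm mon}^{3/5}.$$
*(b) We have $\varphi(v)=0$ if and only if $v\le1-1/e$. Moreover,*
$$\varphi\Big(1-\frac1e+\delta\Big)=\Big(\frac{e^2}2+o(1)\Big)\delta^2\qquad(\delta\downarrow0).$$

The example for (b) extends the one after Proposition 1, which leaves about $1/e$ of the states unused. We add a mass $h$ of far lower risks and pool them with the unused states. This raises $V^*$ by about $h/e$. The added risks fall exponentially, at different rates on the different generations of gaps of a Cantor-type set. This keeps $V_{\rm mon}$ at most about $h^2/2$.

## 5 Numerical Illustration

The extremal priors have densities but are far from uniform. A complete failure of monotone partitions also occurs for the prior $\mathrm{Unif}[5,20]$ used in [1].

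Require a posterior mean of at least $(\theta+20)/2$ in state $\theta$. An interval with lower endpoint $x$ has mean at most $(x+20)/2$, so none of its states above $x$ complies. Now consider an alarm that sounds exactly when $\theta\in[5,7.5]\cup[15,20]$. It induces the mean $13.75$, which suffices for all $\theta\le7.5$.

| Information scheme | Probability of compliance |
|---|---|
| No information | $0$ |
| Full information | $0$ |
| Any monotone partition | $0$ |
| Two-signal alarm | $1/6$ |

## 6 Concluding Remarks

The optimality of risk bands in [1] depends on the capacity limit being fixed. For tightening limits, we found the exact level of attainable compliance below which bands may be useless, for every number of levels. For unrestricted limits we also found the leading term of the guarantee above that level. We have not determined $\varphi(v)$ for $v$ well above $1-1/e$, or the best coefficient of $V_{\rm cut}$ in Theorem 3.1(a).

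## 7 Appendix

### 7.1 Proof of Lemma 2.1

The perturbation strictly lowers the mean of every cell. A rank $r$ that complies in the cell $[s,t]$ therefore has $\gamma(r)<\bar Q(s,t)$. Summing condition 1 over cells bounds $V_{\rm mon}$. The posterior means in condition 2 fall by at most $\epsilon$, so that signal still has value above $v$ for small $\epsilon$. ∎

### 7.2 Proof of Proposition 1

We treat both parts together; part (b) is trivial for $n=1$. For (a), let $\sigma(r)=r$ and $A=\{X\ge H(U)\}$. For (b), let $\sigma=s_i$ on $J_i$, let $\sigma(r)=r$ elsewhere, and let $A$ be the event in the statement. In this proof put
$$\alpha(r)=\mathbb P(A\mid U=r),\qquad N(t)=\int_0^t(1-\alpha).$$

**Step 1: a budget constraint.** Fix $T\in(0,1]$. We have $\mathbb E[X-\theta;\,X\ge H(T)]=0$. The event $\{X\ge H(T)\}$ contains $A\cap\{U\le T\}$, on which $X-\theta\ge H(\sigma(U))-Q(U)$. On the rest of it, $X-\theta\ge-(Q(U)-H(T))^+$, and this bound is zero when $U>T$. Hence
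$$\int_0^T\alpha(r)\big(H(\sigma(r))-Q(r)\big)dr\le\int_0^T(1-\alpha(u))\big(Q(u)-H(T)\big)^+du.$$
As Stieltjes measures, $dk(a)=-a\,dQ(a)$. Writing $Q$ as a constant plus a mixture of the steps $\mathbb 1\{u<a\}$ gives
$$H(\sigma(r))-Q(r)=\int_{(0,r]}\frac{dk(a)}{\max(a,\sigma(r))},\qquad \big(Q(u)-H(T)\big)^+\le\int_{(u,T)}\Big(1-\frac aT\Big)\frac{dk(a)}a. \tag{1}$$
By Fubini's theorem,
$$\int_{(0,T)}D(a)\,dk(a)\le0,\qquad D(a):=\int_a^T\frac{\alpha(r)\,dr}{\max(a,\sigma(r))}-\Big(1-\frac aT\Big)\frac{N(a)}a. \tag{2}$$
Since $Q$ is strictly decreasing, $D$ cannot be positive throughout $(0,T)$.

**Step 2: the choice of $T$.** Suppose $N(q)<\kappa q$ with $\kappa\in(0,1)$. A minimizer $T$ of $N(s)-\kappa s$ on $[0,q]$ is positive and satisfies
$$N(T)-N(s)\le\kappa(T-s)\qquad(0\le s\le T). \tag{3}$$
We now estimate $D$ assuming only (3). Rescale ranks so that $T=1$, which leaves the values of $D$ unchanged. For $a\in(0,1)$ put $z=1-\int_a^1\alpha=a+N(1)-N(a)$. From (3) and $N(a)\le a$,
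$$1-z\ge(1-\kappa)(1-a),\qquad \frac{N(a)}a\le\min\Big(1,\frac{N(1)}z\Big)\le\min\Big(1,\frac\kappa z\Big). \tag{4}$$

**Step 3: part (a).** Let $\kappa=1/e+d$ with $d\ge0$. Since $0\le\alpha\le1$, we have $\int_a^1\alpha(r)\,dr/r\ge-\ln z$. Thus
$$\frac{D(a)}{1-a}\ge\frac{-\ln z}{1-a}-\min\Big(1,\frac\kappa z\Big).$$
The right side decreases in $z$, and $z\le\bar z:=\kappa+(1-\kappa)a$. It is therefore at least
$$\frac{(1-\kappa)\chi(\bar z)-\kappa}{\bar z},\qquad \chi(z):=\frac{-z\ln z}{1-z}=\int_0^1\frac{z\,ds}{s+(1-s)z}.$$
The integral shows that $\chi$ is increasing and concave. Also $\chi(1/e)=1/(e-1)$ and $\chi(1)=1$. Since $\bar z\ge(1-a)/e+a$, we get $\chi(\bar z)\ge(1-a)/(e-1)+a$. The numerator is thus at least $(1-2/e)a-2d$, and $1/e\le\bar z\le1$. Undoing the rescaling,
$$D(a)\ge\Big(1-\frac aT\Big)\Big(\frac a{4T}-6d\Big). \tag{5}$$
If $N(q)<q/e$, Step 2 applies with $d=0$. Then (5) contradicts (2).

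**Step 4: part (b).** Put $\kappa_n=1-\tau_n$. Suppose $N(1)<\kappa_n$, and apply Step 2 with $q=1$ and $\kappa\in(N(1),\kappa_n)$. Order the intervals from left to right. In rescaled ranks put
$$x_i=\int_{J_i\cap(a,1)}\alpha,\qquad z_i=1-\sum_{j\ge i}x_j,$$
so that $z_1=z$ and $z_n=1$. If $x_i>0$, all the masses $x_j$ with $j\ge i$ lie to the right of $\max(a,s_i)$. Hence $\max(a,s_i)\le z_i$. By the AM–GM inequality, the integral in $D(a)$ is at least
$$\sum_{i=1}^{n-1}\Big(\frac{z_{i+1}}{z_i}-1\Big)\ge L(z):=(n-1)\big(z^{-1/(n-1)}-1\big).$$
As a function of $(1-z)/z$, the quantity $L$ is increasing and concave. Also $L(1)=0$ and $L(\kappa_n)=1$. If $z\le\kappa_n$, then $D(a)\ge1-(1-a)>0$. Otherwise, concavity and (4) give
$$L(z)\ge\frac{\kappa_n}{1-\kappa_n}\cdot\frac{1-z}z\ge(1-a)\frac{\kappa_n}z>(1-a)\frac{N(a)}a.$$
So $D>0$ throughout, contradicting (2). ∎

### 7.3 Proof of Theorem 3.1

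**(a)** Put $w=V_{\rm cut}$. Let $\gamma=\gamma_j$ on $(t_j,t_{j+1})$, where $0=t_0<t_1<\cdots$ define at most $n$ intervals. For $t\in(t_j+w,t_{j+1})$ we have $H(t)<\gamma_j$. Otherwise the cell $[0,t]$ would make more than $w$ of the ranks comply.

Under any mechanism, the first interval contributes at most $w$. This is clear if $t_1\le w$. If $t_1>w$, then $H(t)<\gamma_0$ for all $t>w$. An event of probability $t$ has conditional mean risk at most $H(t)$, so $\mathbb P\{X\ge\gamma_0\}\le w$.

For $j\ge1$, discard the ranks in $(t_j,t_j+w]$. If $J_j=(t_j+w,t_{j+1})$ is nonempty, continuity of $H$ gives $\gamma_j\ge H(t_j+w)$. By Proposition 1(b), these intervals together contribute at most $\tau_n$. The total is at most $\tau_n+nw$.

**(b)** Put $t_j=(1-1/n)^{n-j}$ for $1\le j\le n$, so that $t_{j+1}-t_j=t_j/(n-1)$. Take a small $\epsilon>0$ and $0<a<\epsilon t_1$. Let $Q=1/a$ on $(0,a)$ and $Q=0$ elsewhere. Let $\gamma=1/a$ on $(0,t_1)$ and $\gamma=1/t_j$ on $[t_j,t_{j+1})$. Then $\gamma\ge H$, so condition 1 of Lemma 2.1 holds with $\omega=0$.

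Split $(0,a)$ into $n-1$ equal parts. Signal $j$ pools the $j$th part with a fraction $1-\epsilon$ of $[t_j,t_{j+1})$. Its mean is $1/((1-\epsilon)t_j+a)>1/t_j$. Thus $X>\gamma(U)$ with probability at least $(1-\epsilon)(1-t_1)=(1-\epsilon)\tau_n>v$. Lemma 2.1 completes the proof. ∎

### 7.4 Proof of Lemma 4.1

Put $t'=(t+q)/2$ and $\psi(s)=\frac p{50}(1-t'/s)^+$, with $\psi(0)=0$. Since $\psi(q)\ge p(q-t)/100$, it suffices to prove $N_H(q)\ge q/e+\psi(q)$.

Suppose not, and let $T$ minimize $N_H(s)-s/e-\psi(s)$ on $[0,q]$. The minimum is negative, so Proposition 1(a) gives $T>t'$. For $s\le T$ we have $\psi(T)-\psi(s)\le\frac p{50T}(T-s)$. Hence $N_H$ satisfies (3) with $\kappa=1/e+d$ and $d=p/(50T)$. By (2) and (5),
$$\int_{(0,T)}(T-a)(a-0.48p)\,dk(a)\le0.$$
The range $a\le p$ contributes at least $-0.48p\,k(p)$. Since $k(t)-k(p)\ge2k(p)/(q-t)$, the range $p<a\le t$ contributes at least
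$$0.52p\cdot\frac{q-t}2\big(k(t)-k(p)\big)\ge0.52p\,k(p).$$
The remaining contribution is nonnegative. This is a contradiction. ∎

### 7.5 Proof of Lemma 4.2

Let $W(t)$ be the supremum of the compliant mass over finite interval partitions of $[0,t]$. Extend $W$ by constants outside $[0,1]$. Adding a cell shows that $W$ is nondecreasing and that $W(t)-W(s)\ge t-r$ for each good triple. Truncating a cell on the right raises its mean, so $W$ is 1-Lipschitz. Its total increase is at most $w$.

Riesz's inequality [11] states that, for such a function and $\lambda>0$, the open set
$$\mathcal O=\{u:\ W(u)-W(s)>\lambda(u-s)\text{ for some }s<u\}$$
has measure at most $w/\lambda$. Take $1/\lambda=z+\sqrt z$.

Consider a good triple with $y=t-r$ and $t-s\le zy$. Then $[t,t+\sqrt z\,y)\subset\mathcal O$. So $[r,t]$ is covered if we extend each component of $\mathcal O$ to the left by $1/\sqrt z$ times its length. The extended components have total length at most
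$$(1+1/\sqrt z)(z+\sqrt z)w=(1+\sqrt z)^2w.\qquad∎$$

### 7.6 Proof of Lemma 4.3

Put $\delta=(w/p)^{1/3}\le1/2$. Let $\epsilon(r)=\delta$ for $r\le p$, and $\epsilon(r)=4w/p\le\delta$ for $r>p$. Define
$$G(r)=(1-\epsilon(r))H(r)+\epsilon(r)Q(r),\qquad E=\{r\in(0,q):\gamma(r)<G(r)\}.$$

**Step 1: the second mechanism.** By Jensen's inequality, $\mathbb E(X-Q(r))^+\le k(r)$. Since $G(r)-Q(r)\ge k(r)/(2r)$, Markov's inequality gives $\mathbb P\{X\ge G(r)\}\le2r$. These events are nested, so $\Omega=\bigcup_{r\le p}\{X\ge G(r)\}$ has probability at most $2p$.

Put $\rho=\delta$ on $\Omega$ and $\rho=4w/p$ elsewhere. Conditional on the signal, flag the fraction $\rho$ of lowest risks, breaking ties at random. The second mechanism reveals the signal and the flag. Let $X'$ be its posterior mean.

An unflagged risk is at least the mean of the flagged risks. So, when there is no flag,
$$X\le(1-\rho)X'+\rho Q(U).$$
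If $X\ge G(U)$, then $\rho\ge\epsilon(U)$, and hence $X\ge(1-\rho)H(U)+\rho Q(U)$. Together these give $X'\ge H(U)$. Therefore
$$N_H'(q)\le N(q)+|E|+2p\delta+4w/p. \tag{6}$$

**Step 2: ranks in $E$ give good triples.** Put $\Phi(r)=\int_0^rk$, and let $s<r<t$. We have
$$\int_s^r(H(r)-Q)=\int_0^s(Q-H(r)).$$
This is zero if $s=0$. By (1) with $T=r$, it is always at most $\int_{(0,r)}(1-a/r)\,dk(a)=\Phi(r)/r$. Also $H(r)-Q(u)\le k(t)/r$ for $u\in[r,t]$. Since $G(r)=H(r)-\epsilon(r)k(r)/r$, a triple with $r\in E$ is good whenever
$$\mathbb 1\{s>0\}\Phi(r)+(t-r)k(t)\le\epsilon(r)(t-s)k(r). \tag{7}$$

**Step 3: ranks in $(p,q)$.** Split $(p,q)$ into the intervals $\{2^j\le k<2^{j+1}\}$, $j\in\mathbb Z$. If $r\in E$ and $r+2w$ lie in the same interval, then $(0,r,r+2w)$ satisfies (7). This is impossible, because good triples have $t-r\le w$. Hence
$$|E\cap(p,q)|\le2w\big(2+\log_2(k(q)/k(p))\big).$$

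**Step 4: ranks in $(0,p)$.** Let $I_j=\{r\in(0,p):2^j\le k(r)<2^{j+1}\}$ and $\mu(r)=\Phi(r)/k(r)$. On $I_j$,
$$\mu(r)\le\sum_{i\le j}2^{i+1-j}|I_i|.$$
These bounds sum over $j$ to $4p$. So the ranks $r$ within $\delta\mu(r)$ of the right end of their interval have total measure at most $4\delta p$.

For any other $r\in E\cap(0,p)$, put
$$\ell=\min(r,2\mu(r)/\delta),\qquad s=r-\ell,\qquad t=r+\delta^2\ell/2.$$
Then $t\le r+\delta\mu(r)$, so $k(t)\le2k(r)$. Each term on the left of (7) is at most $\delta\ell k(r)/2$, so the triple is good. By Lemma 4.2 with $z=1+2/\delta^2$, these ranks have measure $O(w/\delta^2)=O(\delta p)$.

Since $\delta p=w^{1/3}p^{2/3}$, the lemma follows from (6). ∎

### 7.7 Proof of Lemma 4.4

Shift $Q$ and $\gamma$ so that $Q(q)=0$. Then $\mathbb E\theta^+=k(q)$. On $(q,1)$ put $f=-Q>0$ and $g=-\gamma$. Let $g_0=k(q)/w$, and define
$$\beta(r)=\mathbb P\{\gamma(U)\le X<-g_0\mid U=r\},\qquad R=\{r\in(q,1):\beta(r)>0\},\qquad \tilde N=\int_q^1(1-\beta).$$
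We may assume $g>0$ on $R$.

**Step 1: two consequences of Bayes' rule.** Since $k(q+\zeta)\le k(q)+f(q+\zeta)$, we have $f\ge(w^{-2}-1)k(q)$ beyond $q+\zeta$. Also
$$\mathbb E[\theta^-;X\ge-g_0]=\mathbb E[\theta^+-X;X\ge-g_0]\le k(q)+g_0.$$
Thus $\mathbb P\{U>q+\zeta,\ X\ge-g_0\}=O(w)$, and
$$\tilde N\le N(1)-N(q)+\zeta+O(w). \tag{8}$$

On the event defining $\beta$ we have $g(U)\ge|X|$. Therefore
$$B:=\int_R\frac{\beta f}g\le\mathbb E\Big[\frac{\theta^-}{|X|};X<-g_0\Big]=\mathbb E\Big[1+\frac{\theta^+}{|X|};X<-g_0\Big]\le\mathbb P\{X<0\}+w.$$
The triple $(q-2w,q-2w,q)$ is not good, so $\gamma(q-2w)>0$. Hence $\mathbb P\{X<0\}\le N(1)+\eta+2w$. For small $w$ we obtain
$$eB\le1+O(\eta),\qquad B/q\le0.37. \tag{9}$$

**Step 2: windows.** The function $\Psi(r)=\int_q^rf$ is convex and strictly increasing. For $r\in(q,1)$, let $t(r)$ be the largest $t\le1$ with $\Psi(t)\le e\Psi(r)$. Put $y(r)=t(r)-r$ and $Y=\sup y$. Let $\xi$ be the measure $d\ln\Psi=(f/\Psi)\,dr$. For each $u\in(q,1)$,
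$$\xi\{r:\ u\in[r,t(r)]\}=\xi\{r:\ \Psi(u)/e\le\Psi(r)\le\Psi(u)\}=1. \tag{10}$$
In particular $\int y\,d\xi=1-q$. Convexity on the window starting at $r$, and on the window ending at $r$, gives
$$yf\le(e-1)\Psi,\qquad(1-1/e)\Psi\le fY. \tag{11}$$
Define $d\nu=\beta y\,d\xi$. The first inequality in (11) yields
$$1-q\le(e-1)\tilde N+\nu(R). \tag{12}$$
On $R$ put $\ell=e\Psi/g$, and split $R$ into $R_1=\{\ell\le q\}$ and $R_2=\{\ell>q\}$.

**Step 3: the set $R_1$.** For $r\in R_1$ put $t=t(r)$ and $s=t-\max(\ell,y)\in[0,r]$. Then
$$\bar Q(s,t)\ge-\Psi(t)/\ell\ge-g(r),$$
so $(s,r,t)$ is good. By (10) and Lemma 4.2, for every $z\ge0$,
$$\nu\{r\in R_1:\ell/y\le z\}\le w(2+\sqrt z)^2.$$
Moreover,
$$\int_0^\infty\nu\{r\in R_1:\ell/y>z\}\,dz\le\int_R\frac\ell y\,d\nu=eB.$$
Average over $z\in[0,z_0]$ with $z_0=\sqrt{2/w}$, and use (9):
$$\nu(R_1)\le\frac{wz_0}2+O(w\sqrt{z_0})+\frac{eB}{z_0}\le\sqrt{2w}+O(w^{3/4}). \tag{13}$$

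**Step 4: the set $R_2$.** If $y(r)>2w$, the triple $(0,r,r+2w)$ is not good, so $g(r)\le\Psi(r+2w)/q$. Convexity of $\Psi$ then gives
$$g\le(1+4w/y)\,\Psi/q. \tag{14}$$
This also holds when $r\in R_2$ and $y\le2w$, since then $g<e\Psi/q$. By (9),
$$\nu(R_2)=\int_{R_2}\frac{\beta f}g\cdot\frac{gy}\Psi\,dr\le0.37(Y+4w).$$

Fix $r_0\in(q,1)$. On $(r_0,t(r_0)-400w)$ we have $y>400w$. There, (14) and (11) give $g\le1.01\Psi/q\le1.6fY/q$. The integral of $\beta$ over this interval is thus at most $1.6YB/q\le0.6Y$. So $\tilde N\ge y(r_0)-400w-0.6Y$. Taking the supremum over $r_0$ gives $\tilde N\ge0.4Y-400w$, and therefore
$$\nu(R_2)\le\tilde N+O(w).$$

Combining this with (12) and (13), we get $1-q\le e\tilde N+\sqrt{2w}+O(w^{3/4})$. Now apply (8). ∎

### 7.8 Proof of Theorem 4.1(a)

Let $w>0$ with $w\ge V_{\rm mon}$. We show that every mechanism has
$$N(1)\ge1/e-\sqrt{2w}/e-O(w^{3/5}).$$
Letting $w\downarrow V_{\rm mon}$ then gives the theorem. We may assume that $N(1)\le1/e$ and, by enlarging $C$, that $w$ is small. Let $\eta$ and $\zeta$ be as in Lemma 4.4.

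First, $k(1-\eta)<3k(1/2)/\eta$. Otherwise Lemma 4.3 with $p=q=1$, followed by Lemma 4.1 at $(1/2,1-\eta,1)$, would give
$$N(1)\ge1/e+\eta/200-O(w^{1/3})>1/e.$$

Let $q$ be the first of the points $1-\eta+i\zeta$, $i=0,1,\dots$, for which $q+\zeta\ge1$ or $k(q+\zeta)\ge w^{-2}k(q)$. Then $k(q)\le w^{-2\eta/\zeta}k(1-\eta)$. Also
$$N(1)-N(q)\ge(1-q)/e-\sqrt{2w}/e-O(w^{3/5}). \tag{15}$$
This is trivial if $q+\zeta\ge1$, and otherwise it is Lemma 4.4.

Put $p_0=\inf\{r:k(r)\ge k(1/2)/12\}$ and $p=\max(p_0,w^{2/5})\le1/2$. By right-continuity, $k(p)\ge k(1/2)/12$. Hence $\ln(k(q)/k(p))=O(w^{-3/10}\ln(1/w))$, and Lemma 4.3 gives
$$N(q)\ge N_H'(q)-O(w^{1/3}p^{2/3})-O(w^{3/5}).$$
There are two cases.

- If $p=w^{2/5}$, then $w^{1/3}p^{2/3}=w^{3/5}$. Proposition 1(a) gives $N_H'(q)\ge q/e$.
- If $p=p_0>w^{2/5}$, then $k(1/2)>12k(p/2)$. Since $q\ge3/4$, Lemma 4.1 at $(p/2,1/2,q)$ gives $N_H'(q)\ge q/e+p/800$. The term $p/800$ absorbs the error $O(w^{1/3}p^{2/3})=O(w^{1/5}p)$.

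In both cases $N(q)\ge q/e-O(w^{3/5})$. Adding (15) finishes the proof. ∎

### 7.9 Proof of Theorem 4.1(b)

Part (a) gives $\varphi(v)>0$ for $v>1-1/e$, and $\varphi(1-1/e+\delta)\ge(e^2/2-o(1))\delta^2$. It remains to prove the matching upper bound. Since $\varphi$ is nondecreasing, that bound also gives $\varphi(v)=0$ for $v\le1-1/e$.

Fix an integer $J\ge3$, and let $h\to0$ along reciprocals of multiples of $J!$. Asymptotic notation in this proof may depend on $J$. We use ranks in $(0,1+h)$ and normalize at the end.

**Step 1: the construction.** Let $C_0=[1,1+h)$. For $j=1,\dots,J-1$, cut $C_{j-1}$ into intervals of length $h^{j+1}$ and remove from each its initial fraction $1/(J-j+1)$. Call the removed set $G_j$ and the remainder $C_j$. The choice of $h$ makes all these cuts exact. We have $|G_j|=h/J$ and $|C_j|=h(J-j)/J$.

Let $\omega$ be the uniform measure on $C_{J-1}$ with total mass $w_0h^2$, where $w_0=(1+1/J)^2/2$. Its density is below $1$ for small $h$. By symmetry, each interval of length $h^{j+1}$ into which $C_{j-1}$ was cut has $\omega$-mass $\lambda_jh^{j+1}$, where
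$$\lambda_j=\frac{w_0hJ}{J-j+1}.$$

Define a continuous function $f$ on $C_0$ by $f(1)=h^{-J-1}$ and
$$(\ln f)'=1/\mu_j\ \text{ on }G_j,\qquad(\ln f)'=0\ \text{ on }C_{J-1},\qquad\mu_j:=h^{j+3/2}.$$
With $a=h^2$, let $Q=1/a$ on $(0,a)$, let $Q=0$ on $[a,1)$, and let $Q=-f$ on $C_0$. Finally, put
$$\gamma(r)=\sup\{\bar Q(s,t):\ 0\le s<t\le1+h,\ \ t-r\ge\omega([s,t])\}. \tag{16}$$
The set is nonempty, since it includes the pairs with $s=r$. The function $\gamma$ is bounded and nonincreasing. If $\gamma(r)<\bar Q(s,t)$, then $t-r<\omega([s,t])$. So condition 1 of Lemma 2.1 holds. Also $\gamma(r)\le H(r)=1/r$ on $[a,1)$.

**Step 2: the requirement on $G_j$.** Put $\Delta=h^{j+5/4}$. Call $r\in G_j$ *central* if it is at least $\Delta$ from the ends of its removed interval, and at least $h^{j+1/4}$ from the ends of its component of $C_{j-1}$. These intervals have lengths $\Theta(h^{j+1})$ and $\Theta(h^j)$. So the noncentral ranks have measure $o(h)$. We claim that, uniformly over central $r\in G_j$,
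$$\gamma(r)\le-(1-o(1))\,e\lambda_jf(r). \tag{17}$$

Write $\mu=\mu_j$ and $\lambda=\lambda_j=\Theta(h)$. Within distance $\Delta$ of $r$ we have $f(u)=f(r)e^{(u-r)/\mu}$. Also $\Delta/\mu=h^{-1/4}$, $\mu f(r)\ge h^{-1/2}$ and $\int Q^+=1$. Take a pair $(s,t)$ allowed in (16), so that $t\ge r$, and put $\ell=t-s$.

*Case 1: $s\ge r-\Delta$.* The average of $f$ on $[s,t]$ is at least its average on $[r-\Delta,r]$. The latter is $(1-o(1))h^{1/4}f(r)$, which exceeds $e\lambda f(r)$ for small $h$.

*Case 2: $s<r-\Delta$ and $t\ge r+\Delta$.* For small $h$,
$$-\bar Q(s,t)\ge\frac{\mu f(r)(e^{\Delta/\mu}-1)-1}{1+h}\ge e\lambda f(r).$$

*Case 3: $s<r-\Delta$ and $t<r+\Delta$.* Integrating $f$ over $[r-\Delta,t]$ gives
$$-\bar Q(s,t)\ge(1-o(1))\frac{\mu f(r)}\ell\,e^{(t-r)/\mu}. \tag{18}$$
Put $\ell'=\min(\ell,h^{j+1/4})$. The interval $[t-\ell',t]$ lies in one component of $C_{j-1}$. Hence
$$t-r\ge\omega([s,t])\ge\lambda(\ell'-2h^{j+1})=\lambda\ell'-o(\mu).$$
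If $\ell'=\ell$, the inequality $e^x\ge ex$ shows that the right side of (18) is at least $(1-o(1))e\lambda f(r)$. If $\ell'<\ell$, then $\lambda\ell'/\mu=\Theta(h^{-1/4})$. The exponential then dominates every power of $1/h$, and the same bound holds. This proves (17).

**Step 3: the mechanism.** Each rank $r$ that we serve sends its own signal, and is pooled with higher risks as follows. All unused states send one further signal.

For $r\in[1/e+2a,1)$, pool the ranks in $dr$ with a mass $a\,dr/(r-2a)$ drawn from $(0,a)$. The total mass drawn is $a\ln(e(1-2a))<a$. The posterior mean is $1/(r-a)>\gamma(r)$.

For central $r\in G_j$, pool the ranks in $dr$ with a mass $d_j\,dr$ drawn from $[a,1/e+2a)$, where $d_j=(1+1/J)/(e\lambda_j)$. The posterior mean is $-f(r)/(1+d_j)$. By (17), it exceeds $\gamma(r)$ for small $h$. Enough mass is available, because
$$\sum_{j=1}^{J-1}\frac hJd_j=\frac{1+1/J}{ew_0J^2}\sum_{j=1}^{J-1}(J-j+1)\le\frac{(1+1/J)^2}{2ew_0}=\frac1e.$$

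**Step 4: conclusion.** The mass served is $1-1/e+h(1-1/J)-o(h)$. Divide all masses by $1+h$ and apply Lemma 2.1. We obtain instances with
$$V^*\ge1-\frac1e+\Big(\frac1e-\frac1J-o(1)\Big)h,\qquad V_{\rm mon}\le\frac{(1+1/J)^2}2h^2.$$
The ratio of consecutive admissible values of $h$ tends to $1$, and $\varphi$ is nondecreasing. Therefore
$$\limsup_{\delta\downarrow0}\frac{\varphi(1-1/e+\delta)}{\delta^2}\le\frac{(1+1/J)^2}{2(1/e-1/J)^2}.$$
Letting $J\to\infty$ gives $e^2/2$. ∎
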